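# First Passage Semi-Markov Decision Processes Constrained after Every History: One Randomization per Binding Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first passage criteria for semi-Markov decision processes with denumerable states and compact action sets, under the nonexplosion, weighted contraction and continuity conditions of Huang and Guo. Each of $N$ costs may be bounded in expectation at time zero. It may also be bounded in conditional expectation after every history, by a ceiling that depends on the current state. If the problem is feasible, there is an optimal policy that follows a stationary rule and changes it only when a ceiling is met with equality. Each rule uses at most one additional action for each cost that has been binding so far. If only one cost has ceilings, the rule in force depends only on the highest ranked state visited. No Slater condition is needed.

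## 1 Introduction

A constrained Markov decision problem usually bounds the expected cost as seen at time zero. Many applications ask for more. An insurer who manages a portfolio until ruin may have to show, at every review, that the expected remaining liabilities are covered by the current reserve. A policy that is optimal under an initial bound can fail this test, because it may load the cost onto unlikely histories. Haviv [9] discusses a related inconsistency of constrained optimal policies.

This paper treats both kinds of constraint for first passage criteria in semi-Markov decision processes (SMDPs). The state space is denumerable, the rates may be unbounded, and the discount rate depends on the state and action and may vanish. There are $N$ costs and, in general, infinitely many constraints. Stationary policies are then no longer sufficient. We show that the amount of randomization is nevertheless governed by the number of *costs*, however many constraints there are.

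Our starting point is the theorem of Huang and Guo [10, Theorem 11.2.1]. For one initial constraint satisfying a Slater condition, it gives an optimal stationary policy that randomizes between two actions in at most one state. Earlier results of this form are due to Beutler and Ross [3] and Sennott [16]. For $N$ initial constraints in denumerable discounted models, Feinberg and Shwartz [6] proved that $N$ additional actions suffice. Finite mixtures of deterministic stationary policies in Borel models are treated in [4, 5, 15]. López-Caro, Jonsson and Calvo-Fullana [11] bound the additional actions of a Markov policy in a nonstationary Borel model by the number of active constraints. All these bounds grow with the number of constraints, so they do not cover our problem.

Constraints after every history are known as participation constraints. Zhang, Cheng and Conitzer [18] give algorithms for one such constraint in finite models, and observe that both memory and randomization are needed. Gan and Mandal [7] study them, with state-dependent thresholds, in finite discounted models. Two qualitative features of our policies have clear precedents:

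- Abreu, Brooks and Sannikov [1] show that extreme equilibrium payoffs of finite stochastic games with public randomization come from play that is stationary until a constraint binds.
- Contracts that are revised only when a new record is set go back to Harris and Holmström [8]; see also Thomas and Worrall [17].

Our contribution is an exactly optimal policy in the denumerable model that combines this structure with the sharp bound on randomization. We know of no earlier bound of this kind for such constraints.

The proof uses cumulative Lagrange multipliers and a dual Bellman equation, as in Marcet and Marimon [12] and Pavoni, Sleet and Messner [14]; see [13] for nonconvex models. We smooth this equation by the usual entropy term, and bound the number of tied actions by a genericity argument in the spirit of Bernard and Contreras [2]. The main difficulty is that a perturbation of the rewards also changes the values at the states where ceilings bind. We overcome it with perturbations that depend on the multiplier and vanish once it has increased.

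Section 2 contains the model, the assumptions, the main theorem and three examples. Section 3 contains the technical preliminaries, and Sect. 4 proves the theorem.

## 2 The Control Model

The model consists of the objects
$$\{E,\ B,\ (A(i),i\in E),\ Q,\ \alpha,\ (\rho_k)_{k=0}^N,\ \gamma,\ g\},\qquad N\ge1 .$$
Here $E$ is a denumerable state space, $B\subset E$ is the target set, and $S:=E\setminus B$. The action sets $A(i)$ are nonempty Borel subsets of a Borel space. Under action $a$ in state $i$, $Q(t,j\mid i,a)$ is the probability that the sojourn lasts at most $t$ and ends in $j$. The discount rate $\alpha\ge0$, the reward rate $\rho_0$ and the cost rates $\rho_1,\dots,\rho_N$ are real measurable functions of $(i,a)$. The *initial bounds* $\gamma_k$ and the *ceilings* $g_k(i)$, for $1\le k\le N$ and $i\in S$, take values in $\mathbb R\cup\{+\infty\}$.

A policy $\pi=\{\pi_n\}$ chooses the $n$th action from a stochastic kernel given the history $h_n=(t_0,i_0,a_0,\dots,t_n,i_n)$. With an initial distribution $\mu$, it determines the law $P^\pi_\mu$ of the decision epochs, states and actions $(T_n,J_n,A_n)$, where $T_0=0$. Let $H_n$ be the random history, and put $(Z(t),W(t)):=(J_n,A_n)$ for $T_n\le t<T_{n+1}$.

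**Assumption 2.1.** $T_n\to\infty$ almost surely, for every initial distribution and policy.

With $\tau_B:=\inf\{t\ge 0:Z(t)\in B\}$, the criteria are
$$V_k(\mu,\pi):=E^\pi_\mu\int_0^{\tau_B}e^{-\int_0^t\alpha(Z(s),W(s))ds}\rho_k(Z(t),W(t))\,dt,\qquad 0\le k\le N .$$
We write $V_k(i,\pi)$ when the initial state is $i$. Let $\pi^{h_n}$ be the continuation of $\pi$ after $h_n$, with the clock restarted at zero, and set $V_k(h_n,\pi):=V_k(i_n,\pi^{h_n})$. For $T_n<\tau_B$, this is the conditional expectation of the amount still to be accrued, discounted to $T_n$. From now on $\mu$ is fixed.

**Definition 2.1.** A policy $\pi$ is *feasible* if, for $1\le k\le N$,
$$V_k(\mu,\pi)\le\gamma_k,\tag{2.1}$$
$$V_k(H_n,\pi)\le g_k(J_n)\quad P_\mu^\pi\text{-a.s. on }\{T_n<\tau_B\},\quad n\ge0.\tag{2.2}$$
It is *constrained optimal* if, in addition, $V_0(\mu,\pi)$ equals the supremum $V^*$ of $V_0(\mu,\cdot)$ over all feasible policies.

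The remaining assumptions concern the one-stage quantities
$$c_k(i,a):=\rho_k(i,a)\int_0^\infty e^{-\alpha(i,a)t}\big(1-Q(t,E\mid i,a)\big)dt,\qquad m(j\mid i,a):=\int_0^\infty e^{-\alpha(i,a)t}Q(dt,j\mid i,a).$$
All sums over $j$ are taken over $S$.

**Assumption 2.2.** There are $M>0$, $\beta\in(0,1)$ and $w:S\to[1,\infty)$ such that $\sum_j\mu(j)w(j)<\infty$ and, for $i\in S$, $a\in A(i)$ and $0\le k\le N$,
$$|c_k(i,a)|\le Mw(i),\qquad \sum_j m(j\mid i,a)w(j)\le\beta w(i).$$

**Assumption 2.3.** For $i\in S$, the set $A(i)$ is compact. The functions $c_k(i,\cdot)$, $m(j\mid i,\cdot)$ for $j\in S$, and $\sum_j m(j\mid i,\cdot)w(j)$ are continuous on it.

These are the assumptions of [10], without the Slater condition.

A *rule* is a family $\varphi=(\varphi(\cdot\mid i))_{i\in S}$ of probability measures on the sets $A(i)$. Its number of *additional actions* is
$$e(\varphi):=\sum_{i\in S}\big(|\operatorname{supp}\varphi(\cdot\mid i)|-1\big).$$
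Thus $e(\varphi)\le1$ means that $\varphi$ randomizes in at most one state, between two actions. Let $\mathcal W$ be the set of finite words in the alphabet $S$, including the empty word $\emptyset$.

**Definition 2.2.** (a) A *piecewise stationary policy* is given by a rule $\varphi_u$ and a set $F_u\subset S$ for each $u\in\mathcal W$. Put $u*j:=uj$ if $j\in F_u$, and $u*j:=u$ otherwise. The memory evolves by
$$Y_{-1}=\emptyset,\qquad Y_n=Y_{n-1}*J_n,$$
and $A_n$ is drawn from $\varphi_{Y_n}(\cdot\mid J_n)$. The policy *switches* at epoch $n$ if $Y_n\ne Y_{n-1}$.

(b) Let $o$ be an extra symbol, regarded as the last letter of $\emptyset$. The policy is a *record policy* if there are an index $\ell:S\cup\{o\}\to\mathbb R$ and rules $\varphi^i$, $i\in S\cup\{o\}$, such that
$$\varphi_u=\varphi^i,\qquad F_u=\{j\in S:\ell(j)>\ell(i)\}$$
whenever $i$ is the last letter of $u$.

A record policy therefore remembers only which visited state has the highest index. For a policy $\pi$, the set of costs that have been binding up to epoch $n$ is
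$$I_n:=\{k\ge 1:\ V_k(\mu,\pi)=\gamma_k,\ \text{ or }\ V_k(H_l,\pi)=g_k(J_l)\text{ for some }l\le n\}.$$

**Theorem 2.1.** *Suppose that Assumptions 2.1–2.3 hold and that a feasible policy exists. Then there is a constrained optimal piecewise stationary policy $\pi^*$ for which (a) and (b) hold almost surely on $\{T_n<\tau_B\}$, for every $n\ge0$.*

*(a) If $\pi^*$ switches at epoch $n$, then $V_k(H_n,\pi^*)=g_k(J_n)$ for some $k$.*

*(b) The rule in force satisfies $e(\varphi_{Y_n})\le|I_n|\le N$.*

*(c) If $g_k\equiv+\infty$ for $k\ge2$, then $\pi^*$ can also be taken to be a record policy. If moreover $S$ is finite, it has at most $|S|+1$ rules and switches at most $|S|$ times.*

*Proof.* See Sect. 4. □

**Remark 2.1.** (i) If $g\equiv+\infty$, then (a) forbids switching, so the policy is stationary. For $N=1$ this gives [10, Theorem 11.2.1] without its Slater condition. For general $N$ it gives the bound of [6] for the present model.

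(ii) For $N=1$ and arbitrary ceilings, the one-state randomization of [10] persists in every rule of an optimal record policy.

(iii) Part (b) counts additional actions over the whole state space. It has force because, by (a), a rule must be kept for as long as all ceilings are slack. In particular, the policy is deterministic and stationary until some constraint binds.

In the following examples all sojourn times equal 1, $\alpha\equiv0$, and unspecified bounds are $+\infty$.

**Example 2.1 (the bound $N$ is attained).** Let $S$ be a single state, from which the process starts and then moves to $B$. The actions are $0,\dots,N$, with $\rho_0=\mathbf 1\{a\ge1\}$, $\rho_k=\mathbf 1\{a=k\}$ and $g_k=1/(N+1)$. An optimal policy must choose uniformly among all $N+1$ actions.

**Example 2.2 (switching is needed, and (c) fails for two costs).** This elaborates [18, Example 2]. Let $S$ consist of a state $s$ and $N$ layers $\{(k,l):1\le l\le d\}$, $1\le k\le N$, where $d\ge2$. The process visits a uniformly chosen state of each layer in turn, then $s$, then $B$. Only $s$ offers a choice, namely $a\in[0,1]^N$, with $\rho_0=\sum_k\sqrt{a_k}$ and $\rho_k=a_k$. All other rates are zero. Let $g_k(k,l)=l/d$. Assumption 2.2 holds with $w(k,l)=2^{N+1-k}$ and $w(s)=1$.

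By Jensen's inequality, every optimal policy plays $(l_1/d,\dots,l_N/d)$ after the path $(1,l_1),\dots,(N,l_N)$. Hence $d^N$ different rules are needed. For $N=1$ this is $|S|-1$ rules. For $N=2$ and $d=3$ it is nine rules, whereas a record policy has at most eight.

**Example 2.3 (infinitely many rules may be needed).** Let $S=\{1,2\}$, with initial state 1 and actions $\{0,1\}$. From $i$ the process moves to $3-i$ or to $B$, each with probability $1/2$. Let $\rho_0(i,a)=a$. For $i=1,2$, let
$$\rho_i(i,a)=a,\qquad \rho_i(3-i,a)=-4a,\qquad \rho_{i+2}=-\rho_i,\qquad g_i(i)=g_{i+2}(i)=0 .$$
Put $p_n:=P(A_n=1\mid T_n<\tau_B)$ and $X_n:=\sum_{l\ge0}4^{-l}p_{n+2l}$. Averaging (2.2) gives $X_n=2X_{n+1}$. Since $p_n=X_n-X_{n+2}/4$, it follows that $p_n=2^{-n}p_0$. The Markov policy with $p_n=2^{-n}$ is feasible, so every optimal policy has $p_n=2^{-n}$. Before $\tau_B$ the state sequence is deterministic. An optimal piecewise stationary policy therefore uses infinitely many rules.

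## 3 Technical Preliminaries

The hypotheses of Theorem 2.1 are in force from now on. Write $c=(c_1,\dots,c_N)$, $V=(V_1,\dots,V_N)$ and $|\lambda|=\sum_k|\lambda_k|$. Put
$$L:=\frac M{1-\beta},\qquad C:=\frac{M+2N+4}{1-\beta}.$$
By [10, Lemma 11.3.1 and (11.10)], $|V_k(i,\pi)|\le Lw(i)$ for $i\in S$, and
$$V_k(i,\pi)=E_i^\pi\sum_{n\ge0}\Big(\prod_{l<n}e^{-\alpha(J_l,A_l)(T_{l+1}-T_l)}\Big)\mathbf 1\{J_0,\dots,J_n\in S\}\,c_k(J_n,A_n),$$
where the series converges absolutely in mean. Conditioning on the first transition gives
$$V_k(i,\pi)=\int\pi_0(da\mid 0,i)\Big[c_k(i,a)+\sum_j\int_0^\infty e^{-\alpha(i,a)t}V_k\big((0,i,a,t,j),\pi\big)Q(dt,j\mid i,a)\Big].\tag{3.1}$$
By Assumption 2.3 and Dini's theorem, $\sum_jm(j\mid i,a)w(j)$ converges uniformly in $a\in A(i)$. Hence
$$a\mapsto\big(m(j\mid i,a)w(j)\big)_{j\in S}\ \text{ is continuous from }A(i)\text{ to }\ell^1(S).\tag{3.2}$$

We first remove the states from which the ceilings cannot be met. Call $\pi$ *safe from* $i\in S$ if (2.2) holds under $P_i^\pi$. Let $S'$ be the set of states from which some policy is safe. For $i\in S'$, let
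$$A'(i):=\{a\in A(i):m(j\mid i,a)=0\text{ for all }j\in S\setminus S'\}.$$
Suppose that $\pi$ is safe from $i$. Disintegrating $P^\pi_i$ along $H_1$ shows that $\pi^{H_1}$ is safe from $J_1$ almost surely on $\{J_1\in S\}$. Since $m(j\mid i,a)>0$ exactly when $Q(\infty,j\mid i,a)>0$, the first action of $\pi$ lies in $A'(i)$ almost surely. So $A'(i)$ is nonempty, and it is compact by Assumption 2.3. A feasible policy is safe from every $i\in S$ with $\mu(i)>0$, so $\mu(S\setminus S')=0$.

*From now on, $S$ and $A(i)$ stand for $S'$ and $A'(i)$.* A policy that starts from $\mu$ and uses only these actions meets no removed state before $\tau_B$. At removed states, all rules will use one fixed action.

It is convenient to treat $o$ as a further state that is never re-entered. It has a single action, and
$$c_k(o,\cdot)=0,\quad m(j\mid o,\cdot)=\mu(j),\quad g(o)=\gamma,\quad w(o)=1+\beta^{-1}\sum_j\mu(j)w(j).$$
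The inequalities of Assumption 2.2 then hold on $S^o:=S\cup\{o\}$. We read "safe from $o$" as "feasible", and $V_k(o,\pi)$ as $V_k(\mu,\pi)$. For $i\in S^o$ and $\lambda\in\mathbb R^N$, define
$$\sigma(i,\lambda):=\sup\{V_0(i,\pi)-\lambda\cdot V(i,\pi):\pi\text{ is safe from }i\}.$$
Then $\sigma(o,0)=V^*$ and $|\sigma(i,\lambda)|\le Lw(i)(1+|\lambda|)$.

**Lemma 3.1.** *Let $i\in S^o$ and $\lambda\in\mathbb R^N$.*

*(a) $\sigma(i,\lambda)\le\sup_{a\in A(i)}\big[c_0(i,a)-\lambda\cdot c(i,a)+\sum_jm(j\mid i,a)\sigma(j,\lambda)\big]$.*

*(b) If $\xi\in\mathbb R_+^N$ and $\xi_k=0$ whenever $g_k(i)=\infty$, then $\sigma(i,\lambda)\le\sigma(i,\lambda+\xi)+\xi\cdot g(i)$, where $0\cdot\infty=0$.*

*Proof.* For $i\in S$, part (a) follows from (3.1), since the continuations of a safe policy are almost surely safe. For $i=o$ it follows by conditioning on $J_0$. Part (b) holds because $\xi\cdot V(i,\pi)\le\xi\cdot g(i)$ when $\pi$ is safe from $i$. □

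Next we put a compact topology on piecewise stationary policies. A *scheme* is a family $(\varphi_u,D_u)_{u\in\mathcal W}$, where $\varphi_u$ is a rule and $D_u\subset\{1,\dots,N\}$. It defines a piecewise stationary policy $\pi$ through
$$F_u:=\{j:D_{uj}\neq\emptyset\}.$$
The set $D_{uj}$ will record the costs responsible for a switch at $j$. Give the measures on each $A(i)$ the weak topology, the sets $D_u$ the discrete topology, and the schemes the product topology. The space of schemes is then compact and metrizable.

Let $z_k(u,i)$ be the $k$th criterion when the policy starts in $i$ with $Y_{-1}=u$. By (3.1),
$$z_k(u,i)=\int\varphi_{u*i}(da\mid i)\Big[c_k(i,a)+\sum_jm(j\mid i,a)z_k(u*i,j)\Big].\tag{3.3}$$
Moreover,
$$V_k(H_n,\pi)=z_k(Y_{n-1},J_n),\qquad V_k(\mu,\pi)=z_k(o):=\sum_j\mu(j)z_k(\emptyset,j).$$

**Lemma 3.2.** *The numbers $z_k(u,i)$ and $z_k(o)$ depend continuously on the scheme, and $e(\varphi_u)$ is lower semicontinuous.*

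*Proof.* The right side of (3.3) is a $\beta$-contraction for the norm $\sup_{u,i}|z(u,i)|/w(i)$. Its iterates from $0$ have norm at most $L$ and converge to $z_k$, uniformly over schemes. So it suffices to show by induction that each iterate is continuous at each $(u,i)$.

Along a convergent sequence of schemes, $u*i$ is eventually constant. By the induction hypothesis and the uniform convergence of $\sum_jm(j\mid i,a)w(j)$, the integrands in (3.3) converge uniformly on $A(i)$ to a continuous function. Weak convergence of the rules completes the induction. Dominated convergence gives the continuity of $z_k(o)$.

If a weak limit has $p$ distinct points in its support, then disjoint open neighbourhoods of these points all have positive mass eventually. The size of the support is therefore lower semicontinuous, and so is the sum $e$. □

We now construct an approximate dual equation. Fix an integer $\nu\ge1$ and put $\varepsilon:=1/\nu$. Enumerate $S$, and let $S_\nu$ consist of its first $\nu$ states, or of all of them if there are fewer. Put
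$$\Xi_i:=\{\xi\in\mathbb R^N_+:\xi_k=0\text{ if }g_k(i)=\infty\}\quad\text{for } i\in S_\nu\cup\{o\},$$
and $\Xi_i:=\{0\}$ for all other $i$. By compactness and (3.2), there are finite sets $A_\nu(i)\subset A(i)$ such that every $a\in A(i)$ has an $a'\in A_\nu(i)$ with
$$\max_{0\le k\le N}|c_k(i,a)-c_k(i,a')|+L\sum_j|m(j\mid i,a)-m(j\mid i,a')|\,w(j)\le\varepsilon.\tag{3.4}$$

Write $s(\lambda):=\sum_k\lambda_k$. Choose numbers $\kappa_q>0$, indexed by the positive rationals, with $\sum_q\kappa_q(1+q)\le\varepsilon$. Define
$$\psi^0(\lambda):=\varepsilon\Big(1+2\sum_{k=1}^N\sqrt{1+\lambda_k^2}\Big),\qquad \chi_q(\lambda):=\kappa_q\Big(\sqrt{1+\big((q-s(\lambda))^+\big)^2}-1\Big).$$
Each $\chi_q$ is nonnegative, convex and $C^1$, and it is positive exactly where $s(\lambda)<q$. Direct differentiation gives $|\partial_k\chi_q|\le\kappa_q$ and $|\chi_q-\lambda\cdot\nabla\chi_q|\le\kappa_q(1+q)$.

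Let $\theta$ be a family of parameters $\theta(q,i,a)\in[0,1]$, for $i\in S$ and $a\in A_\nu(i)$. Put
$$\psi_{i,a}:=\psi^0+\sum_q\theta(q,i,a)\chi_q ,$$
and $\psi_{o,a}:=\psi^0$. Each $\psi=\psi_{i,a}$ is $C^1$ and satisfies
$$\psi\ge\varepsilon(1+2|\lambda|),\qquad|\partial_k\psi|\le3\varepsilon,\qquad|\psi-\lambda\cdot\nabla\psi|\le(2N+2)\varepsilon.\tag{3.5}$$
In particular, $\psi\le(2N+3)\varepsilon(1+|\lambda|)$.

Finally, let $\delta\in[0,\varepsilon]$ and $\delta_i:=\delta/|A_\nu(i)|$. For functions $y$ on $S^o\times\mathbb R^N$ with $|y|\le Cw(1+|\lambda|)$, define
$$b_y(i,a,\lambda):=c_0(i,a)-\lambda\cdot c(i,a)+\psi_{i,a}(\lambda)+\sum_jm(j\mid i,a)y(j,\lambda),$$
$$\mathcal Ty(i,\lambda):=\max_p\Big[\sum_ap(a)b_y(i,a,\lambda)+\delta_i\operatorname{Ent}(p)\Big],$$
$$\mathcal Cy(i,\lambda):=\inf_{\xi\in\Xi_i}\big[y(i,\lambda+\xi)+\xi\cdot g(i)\big].$$
Here $p$ ranges over the probability vectors on $A_\nu(i)$, and $\operatorname{Ent}(p)=-\sum_a p(a)\log p(a)$. Thus $0\le\delta_i\operatorname{Ent}(p)\le\delta$.

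**Lemma 3.3.** *Let $y_0(i,\lambda):=Cw(i)(1+|\lambda|)$ and $y_{l+1}:=\mathcal C\mathcal Ty_l$. Then $y_l$ decreases to a function $f=f^\delta$. With $v:=\mathcal Tf$, the following hold.*

*(a) $f=\mathcal Cv$ and $\sigma\le f\le v\le y_0$. The functions $f(i,\cdot)$ and $v(i,\cdot)$ are convex and $Cw(i)$-Lipschitz, and $v(i,\cdot)$ is strictly convex.*

*(b) The infimum defining $\mathcal Cv(i,\lambda)$ is attained at a unique $\xi$. The point $\Gamma_i(\lambda):=\lambda+\xi$ satisfies $|\Gamma_i(\lambda)|\le2Cw(i)(1+|\lambda|)/\varepsilon$.*

*(c) $0\le f^\delta-f^0\le\delta w/(1-\beta)$.*

*Proof.* Both operators are monotone. We have $\mathcal Cy\le y$, and the choice of $C$ gives $\mathcal Ty_0\le y_0$. By (3.4), replacing $a$ by $a'$ changes the bracket in Lemma 3.1(a) by at most $\varepsilon(1+|\lambda|)$. Lemma 3.1 and (3.5) therefore give
$$\mathcal T\sigma\ge\sigma+\varepsilon|\lambda|,\qquad\mathcal C\sigma\ge\sigma.\tag{3.6}$$
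Hence $y_l$ decreases and stays above $\sigma$. By dominated convergence, $\mathcal Ty_l$ decreases to $v$. Interchanging the infima over $l$ and $\xi$ gives $f=\mathcal Cv$.

Both operators preserve convexity in $\lambda$. A finite convex function bounded above by $K(1+|\lambda|)$ is $K$-Lipschitz. Since $v(i,\cdot)-\psi^0$ is convex, $v(i,\cdot)$ is strictly convex. This proves (a).

By (3.6) and Lemma 3.1(b),
$$v(i,\lambda+\xi)+\xi\cdot g(i)\ge\sigma(i,\lambda)+\varepsilon|\lambda+\xi|,\qquad\xi\in\Xi_i .$$
So the infimum is attained, and $\varepsilon|\Gamma_i(\lambda)|\le f(i,\lambda)-\sigma(i,\lambda)$. Strict convexity gives uniqueness, which proves (b).

The inequalities in (c) hold for the iterates, by induction. Indeed, the entropy term adds at most $\delta$, we have $\delta+\beta\delta w/(1-\beta)\le\delta w/(1-\beta)$, and $\mathcal C$ commutes with adding a function of $i$ alone. □

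When $\delta>0$,
$$v(i,\lambda)=\delta_i\log\sum_a\exp\big(b_f(i,a,\lambda)/\delta_i\big).$$
The maximizer in $\mathcal Tf(i,\lambda)$ is then the probability vector $\phi_\lambda(\cdot\mid i)$ proportional to $\exp(b_f(i,\cdot,\lambda)/\delta_i)$.

**Lemma 3.4.** *Let $\delta>0$. Then $f(i,\cdot)$ is differentiable. Put*
$$x_k(i,\lambda):=-\partial_kf(i,\lambda)\quad(1\le k\le N),\qquad x_0(i,\lambda):=f(i,\lambda)-\lambda\cdot\nabla f(i,\lambda),$$
*and write $\Gamma=\Gamma_i(\lambda)$.*

*(a) $x_0\le Cw$, and $|x_k|\le Cw$ for $k\ge1$.*

*(b) For $k\ge1$ and $i\in S_\nu\cup\{o\}$, we have $x_k(i,\lambda)\le g_k(i)$, with equality if $\Gamma_k>\lambda_k$.*

*(c) For $0\le k\le N$,*
$$\Big|x_k(i,\lambda)-\sum_a\phi_\Gamma(a\mid i)\Big[c_k(i,a)+\sum_jm(j\mid i,a)x_k(j,\Gamma)\Big]\Big|\le(2N+3)\varepsilon .$$

*Proof.* Fix a direction $d\in\mathbb R^N$. For a function $y$ that is convex in $\lambda$, let
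$$\Delta y(i,\lambda):=y'(i,\lambda;d)+y'(i,\lambda;-d)\ge0$$
be the sum of its two one-sided derivatives. The Lipschitz bound justifies termwise differentiation of the series in $b_f$. The chain rule then gives
$$\Delta v(i,\lambda)=\sum_a\phi_\lambda(a\mid i)\sum_jm(j\mid i,a)\,\Delta f(j,\lambda).$$
Using at $\lambda+td$ the $\xi$ that is optimal at $\lambda$, we obtain
$$f(i,\lambda+td)-f(i,\lambda)\le v(i,\Gamma+td)-v(i,\Gamma),\qquad t\in\mathbb R.\tag{3.7}$$
Thus $\Delta f(i,\lambda)\le\Delta v(i,\Gamma)$. The finite number $K:=\sup_{i,\lambda}\Delta f(i,\lambda)/w(i)$ therefore satisfies $K\le\beta K$, so $\Delta f=\Delta v=0$. A finite convex function with two-sided directional derivatives is differentiable. Now (3.7) gives $\nabla f(i,\lambda)=\nabla v(i,\Gamma)$.

Part (a) follows from the Lipschitz bound and from $x_0(i,\lambda)\le f(i,0)$, which holds by convexity. Part (b) is the first-order condition for the minimization over $\xi$.

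By (b), $\xi\cdot g(i)=-\xi\cdot\nabla v(i,\Gamma)$ for $\xi=\Gamma-\lambda$. Hence $x_0(i,\lambda)=v(i,\Gamma)-\Gamma\cdot\nabla v(i,\Gamma)$. With $p=\phi_\Gamma(\cdot\mid i)$, we have
$$v(i,\Gamma)=\sum_ap(a)b_f(i,a,\Gamma)+\delta_i\operatorname{Ent}(p),\qquad\nabla v(i,\Gamma)=\sum_ap(a)\nabla b_f(i,a,\Gamma).$$
Substituting, the difference in (c) equals $-\sum_ap(a)\partial_k\psi_{i,a}(\Gamma)$ for $k\ge1$. For $k=0$ it equals
$$\sum_ap(a)\big[\psi_{i,a}(\Gamma)-\Gamma\cdot\nabla\psi_{i,a}(\Gamma)\big]+\delta_i\operatorname{Ent}(p).$$
Now apply (3.5). □

The next lemma is the source of the bound on randomization. For $\delta=0$, let $A^*(i,\lambda)$ be the set of maximizers of $b_{f^0}(i,\cdot,\lambda)$ in $A_\nu(i)$. Give the parameters $\theta$ the product of Lebesgue measures on $[0,1]$.

**Lemma 3.5.** *For almost every $\theta$, the inequality*
$$\sum_{i\in S}\big(|A^*(i,\lambda)|-1\big)\le|\{k:\lambda_k>0\}|\tag{3.8}$$
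*holds for all $\lambda\in\mathbb R^N_+$ simultaneously.*

*Proof.* Take $\delta=0$ throughout, and suppose that (3.8) fails at $(\theta,\lambda)$. Let $I:=\{k:\lambda_k>0\}$. There is a set $P$ of $|I|+1$ pairs $(i,a)$ with $a\in A^*(i,\lambda)$, such that every state still has a maximizer outside $P$.

Let $F:=\{j\in S:\Gamma_j(\lambda)\ne\lambda\}$. This set is finite, because it lies in $S_\nu$. Since $\Gamma_j(\lambda)\ge\lambda$ coordinatewise, there is a rational $q$ with
$$s(\lambda)<q<s(\Gamma_j(\lambda))\quad\text{for all }j\in F.\tag{3.9}$$
If $F$ is empty, we require only the first inequality.

There are countably many possible quadruples $(I,P,F,q)$. We fix one and show that the parameters giving rise to it lie in a null set. Write $\theta=(\vartheta,\theta')$, where
$$\vartheta:=(\theta(q,i,a))_{(i,a)\in P}\in[0,1]^{|I|+1}.$$

*Step 1: the values on $F$ can be expressed without $\vartheta$.* Let $R:=\{\lambda':s(\lambda')\ge q\}$. The function $\chi_q$ vanishes on $R$. At a point of $R$, the operators $\mathcal T$ and $\mathcal C$ evaluate their arguments only at points of $R$. By induction on the iterates $y_l$, the restrictions of $f$ and $v$ to $S\times R$ do not depend on $\vartheta$.

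For $j\in F$ and $\lambda'\in\mathbb R^N$, define
$$G_j(\lambda'):=\inf\{v(j,\lambda'+\xi)+\xi\cdot g(j):\xi\in\Xi_j,\ \lambda'+\xi\in R\}.$$
The set is nonempty because $\Xi_j\ne\{0\}$, and $G_j\ge f(j,\cdot)$. So $G_j$ is finite and convex, hence locally Lipschitz. It does not depend on $\vartheta$. By (3.9), $G_j(\lambda)=f(j,\lambda)$.

*Step 2: so can the values off $F$.* For each $\lambda'$, let $y(\cdot,\lambda')$ be the unique solution with $\sup_j|y(j,\lambda')|/w(j)<\infty$ of
$$y(j,\lambda')=\begin{cases}G_j(\lambda'),&j\in F,\\[1mm] \max\{b_y(j,a,\lambda'):a\in A_\nu(j),\ (j,a)\notin P\},&j\in S\setminus F.\end{cases}$$
The right side is a $\beta$-contraction in the $w$-norm, and it does not involve $\vartheta$. Its data are locally Lipschitz in $\lambda'$ in that norm. Hence $y$ does not depend on $\vartheta$ and is locally Lipschitz in $\lambda'$ in the $w$-norm.

For $j\notin F$ we have $f(j,\lambda)=v(j,\lambda)$, and the maximum defining $v(j,\lambda)$ is attained outside $P$. Thus $f(\cdot,\lambda)$ solves this system at $\lambda'=\lambda$, and so $y(\cdot,\lambda)=f(\cdot,\lambda)$ on $S$.

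*Step 3: counting dimensions.* For $(i,a)\in P$ and $s(\lambda')<q$, put
$$\Psi_{i,a}(\lambda',\theta'):=\frac{\max_{a':(i,a')\notin P}b_y(i,a',\lambda')-\big[b_y(i,a,\lambda')-\theta(q,i,a)\chi_q(\lambda')\big]}{\chi_q(\lambda')} .$$
The subtraction inside the bracket removes the only term that contains $\vartheta$, so $\Psi$ indeed depends only on $(\lambda',\theta')$. It is locally Lipschitz in $\lambda'$. Every pair in $P$ is tied at $\lambda$ with a maximizer outside $P$. Therefore $\vartheta=\Psi(\lambda,\theta')$, and $\theta$ belongs to
$$\mathcal Z:=\{(\Psi(\lambda',\theta'),\theta'):\ s(\lambda')<q,\ \lambda'_k=0\text{ for }k\notin I\}.$$
For fixed $\theta'$, the section of $\mathcal Z$ is a locally Lipschitz image in $\mathbb R^{|I|+1}$ of an open subset of $\mathbb R^{|I|}$. It is therefore Lebesgue null.

It remains to check measurability. All the infima above can be restricted to rational $\xi$, and all fixed points are limits of iterates. So $\Psi$ is Borel in $\theta'$. Being continuous in $\lambda'$, it is jointly Borel. Hence $\mathcal Z$ is analytic, and thus universally measurable. By Fubini's theorem it is null. □

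## 4 Proof of Theorem 2.1

We first build schemes that are nearly optimal and already satisfy the exact bound on randomization. For a scheme, let $\bar D_u$ be the union of the sets $D_{u'}$ over all prefixes $u'$ of $u$, including $\emptyset$ and $u$.

**Lemma 4.1.** *For each $\nu\ge1$, with $\varepsilon=1/\nu$, there is a scheme with the following properties for all $u\in\mathcal W$ and $1\le k\le N$.*

*(i) $z_0(o)\ge V^*-C\varepsilon w(o)$.*

*(ii) $z_k(o)\le\gamma_k+C\varepsilon w(o)$, and $z_k(u,j)\le g_k(j)+C\varepsilon w(j)$ for $j\in S_\nu$.*

*(iii) If $k\in D_\emptyset$, then $z_k(o)\ge\gamma_k-C\varepsilon w(o)$. If $k\in D_{uj}$, then $z_k(u,j)\ge g_k(j)-C\varepsilon w(j)$.*

*(iv) $e(\varphi_u)\le|\bar D_u|$.*

*If $g_k\equiv+\infty$ for $k\ge2$, there is also a total preorder $\preceq$ on $S^o$ with the following property.*

*(v) Let $u=j_1\cdots j_l$, where $l\ge0$ and $o=j_0\prec j_1\prec\dots\prec j_l$. Then $F_u=\{j:j\succ j_l\}$. If $l\ge1$, then $\varphi_u$ equals the rule of the one-letter word $j_l$.*

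*Proof.* Fix a $\theta$ for which Lemma 3.5 holds. For $\delta\in(0,\varepsilon]$, define multipliers and rules by
$$\lambda^\emptyset:=\Gamma_o(0),\qquad\lambda^{uj}:=\Gamma_j(\lambda^u),\qquad\varphi_u:=\phi_{\lambda^u},$$
and put
$$D_\emptyset:=\{k:\lambda^\emptyset_k>0\},\qquad D_{uj}:=\{k:\lambda^{uj}_k>\lambda^u_k\}.$$
Then $\lambda^u\in\mathbb R_+^N$ and $\bar D_u=\{k:\lambda^u_k>0\}$. Also, $\lambda^{u*j}=\Gamma_j(\lambda^u)$ whether or not $j\in F_u$.

*Properties (i)–(iii) for $\delta>0$.* For $0\le k\le N$, let
$$K:=\sup_{u,\,i\in S}\frac{\big(x_k(i,\lambda^u)-z_k(u,i)\big)^+}{w(i)}.$$
This is finite by Lemma 3.4(a). Subtracting (3.3) from the relation in Lemma 3.4(c) gives $K\le(2N+3)\varepsilon+\beta K$, so $K\le C\varepsilon$. For $k\ge1$ the same argument applies to the opposite difference. Hence
$$|x_k(i,\lambda^u)-z_k(u,i)|\le C\varepsilon w(i),\qquad k\ge1 .$$
One more application of Lemma 3.4(c), at $(o,0)$, gives
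$$x_0(o,0)-z_0(o)\le C\varepsilon w(o),\qquad |x_k(o,0)-z_k(o)|\le C\varepsilon w(o)\quad(k\ge1).$$
Since $x_0(o,0)=f(o,0)\ge\sigma(o,0)=V^*$, we obtain (i). Lemma 3.4(b) yields (ii) and (iii).

*Property (v) for $\delta>0$.* Suppose that $g_k\equiv+\infty$ for $k\ge2$. For $j\in S$, the map $\Gamma_j$ changes only the first coordinate. Write $\lambda^\emptyset=(t_o,\eta)$ and $\Gamma_j(\lambda^\emptyset)=(t_j,\eta)$. We claim that
$$\Gamma_j(t,\eta)=(\max\{t,t_j\},\eta),\qquad t\ge t_o .$$
If $\Xi_j=\{0\}$, then $t_j=t_o$ and the claim is clear. Otherwise, the strictly convex function $t\mapsto v(j,(t,\eta))+tg_1(j)$ has its minimum over $[t_o,\infty)$ at $t_j$. It increases beyond that point, and the claim follows. Thus (v) holds for the preorder defined by $i\preceq j\iff t_i\le t_j$.

*The limit $\delta\downarrow0$.* By Lemma 3.3(b) and induction on the length of $u$, each $\lambda^u$ is bounded uniformly in $\delta$. Choose a sequence $\delta\downarrow0$ along which the schemes converge and each $\lambda^u$ tends to a limit $\hat\lambda^u$. The total preorders form a compact subset of $\{0,1\}^{S^o\times S^o}$, so we may require that they converge too, when they are present.

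Each $D_u$, and each relation $i\preceq j$, is eventually constant along the sequence. By Lemma 3.2, the limit scheme inherits (i)–(iii), and it inherits (v) where applicable. Its sets $\bar D_u$ contain $\{k:\hat\lambda^u_k>0\}$.

By Lemma 3.3(a) and (c),
$$b_{f^\delta}(i,a,\lambda^u)\to b_{f^0}(i,a,\hat\lambda^u).$$
The weight $\phi_{\lambda^u}(a\mid i)$ of an action outside $A^*(i,\hat\lambda^u)$ therefore tends to zero. The limit rule $\varphi_u(\cdot\mid i)$ is thus supported on $A^*(i,\hat\lambda^u)$, and Lemma 3.5 gives (iv). □

*Proof of Theorem 2.1.* Take the schemes of Lemma 4.1. Choose a subsequence $\nu\to\infty$ along which they converge, together with the preorders when these are present. Let $\pi^*$ be the policy of the limit scheme.

Every $j\in S$ lies in $S_\nu$ for large $\nu$, and each $D_u$ is eventually constant. By Lemma 3.2, the limit scheme satisfies, for all $u$, $j$ and $k\ge1$,
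$$z_0(o)\ge V^*,\qquad z_k(o)\le\gamma_k,\qquad z_k(u,j)\le g_k(j),\tag{4.1}$$
$$k\in D_\emptyset\Rightarrow z_k(o)=\gamma_k,\qquad k\in D_{uj}\Rightarrow z_k(u,j)=g_k(j),\tag{4.2}$$
$$e(\varphi_u)\le|\bar D_u|.\tag{4.3}$$
Recall that $V_k(\mu,\pi^*)=z_k(o)$ and $V_k(H_n,\pi^*)=z_k(Y_{n-1},J_n)$. By (4.1), $\pi^*$ is feasible and constrained optimal.

A switch at epoch $n$ means that $D_{Y_{n-1}J_n}\ne\emptyset$, so (a) follows from (4.2).

Every nonempty prefix of $Y_n$ has the form $Y_{l-1}J_l$ for a switching epoch $l\le n$. Hence (4.2) gives $\bar D_{Y_n}\subset I_n$, and (b) follows from (4.3).

Finally, suppose that $g_k\equiv+\infty$ for $k\ge2$. Property (v) passes to the limit, as in Lemma 4.1. Enumerate $S^o$ as $i_1,i_2,\dots$, and put
$$\ell(j):=\sum_{l:\ i_l\prec j}2^{-l}.$$
Then $\ell(i)<\ell(j)$ exactly when $i\prec j$. Let $\varphi^o:=\varphi_\emptyset$, and let $\varphi^j$ be the rule of the one-letter word $j$. Give each state removed in Sect. 3 the index $\ell(o)$ and the rule $\varphi^o$.

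By (v) and induction on $n$, every $Y_n$ is a strictly increasing word. So $\pi^*$ has the same memory and the same decisions as the record policy defined by $\ell$ and $(\varphi^i)$. The index of the last letter of $Y_n$ increases strictly at each switch. For finite $S$ there are therefore at most $|S|$ switches and $|S|+1$ rules. This proves (c). □
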